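\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,url}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\Tens}[1]{\langle #1\rangle}
\newcommand{\osym}{\omega_{\mathrm{sym}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cov}{cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Creating Structure in Tensor Decompositions\\ for Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kauers, Moosbauer and Wood lower the exponent of a matrix multiplication algorithm by merging products that have a factor in common. We show that common factors need not be present at the start. Every decomposition of $\Tens{n,m,p}$ into fewer than $nmp$ products has a Kronecker power whose own linear forms can be paired and grouped so that the exponent strictly decreases. For Strassen's algorithm it drops from $2.8073\ldots$ to less than $2.8068$, with a base case too large for practical use. The method also gives a speedup theorem for general tensors that needs only one deficient flattening: a spectral point $\phi$ with $\phi(\Tens{1,1,2})<2$ is strictly smaller than the border rank whenever the first flattening rank is.
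\end{abstract}

\noindent\textbf{Keywords:} Bilinear complexity, Strassen's algorithm, Kronecker powers, asymptotic spectrum

\section{Introduction}

Strassen's decomposition of $2\times2$ matrix multiplication into seven products~\cite{Str69} gives the exponent $\log_27=2.8073\ldots$, and any other decomposition gives an exponent in the same way, from its number of products. The asymptotic theory has moved far beyond such counts and has recently reached $\omega\le9/4$ over the complex numbers~\cite{OpenAI,Li26}. It remains a basic question how much a given decomposition is worth.

The number of products does not settle this question. Sch\"onhage~\cite{Sch81} and Romani~\cite{Rom82} took advantage of small matrix products inside a decomposition, and so did Schwartz and Zwecher~\cite{SZ25}. Kauers, Moosbauer and Wood~\cite{KMW} turned the idea into an explicit recursion, in which products with a common factor are merged into one larger call. Their method has two limits. It gains nothing when there are no common factors, as in Strassen's decomposition and all its Kronecker powers. And when two groups of products overlap, one of them has to be given up~\cite[Section~5, Step~2]{KMW}.

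In this paper we ask whether these limits belong to the decomposition. Suppose we keep the linear combinations of input entries that a Kronecker power of the decomposition forms anyway, and only change how they are paired and grouped. Can the exponent go down?

It can, for every decomposition of $\Tens{n,m,p}$ into fewer than $nmp$ products (Theorem~\ref{thm:all}). The same holds for subcubic decompositions into more than $nm$ blocks that are smaller than $\Tens{n,m,p}$ in each dimension, which covers every row of both tables in~\cite{KMW}. For Strassen's decomposition we obtain an exponent below $2.8068$ (Theorem~\ref{thm:strassen}). Our main tool is Theorem~\ref{thm:main}, which says that a product may be distributed over several blocks in fractional amounts. For groups that overlap in the two inputs, this gives an asymptotically optimal cover by outer products (Theorem~\ref{thm:overlap}).

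The closest earlier results are the speedup theorems of Coppersmith and Winograd~\cite{CW82} and Strassen~\cite{Str88}, which Alman and Li~\cite{AL26} have recently generalized. They show that the asymptotic rank is less than a border rank bound $r$ whenever $r$ exceeds all three flattening ranks. They work by degeneration and introduce new linear forms. In their basic form the gain is governed by $r-d_1-d_2$, where $d_1,d_2$ are two of the flattening ranks, so two flattenings must be deficient even if one passes to powers. Our construction is exact, and a single linear dependence in a single factor is enough. This leads to a one-sided speedup theorem for spectral points (Theorem~\ref{thm:spectral}), which we have not seen elsewhere. It implies that every spectral point other than the edge points classified by Alman, Li and Pratt~\cite{ALP26} equals the rank only on unit tensors.

The covering step in our proof is the type covering argument of information theory~\cite{CK}. Random covers of Kronecker powers by rectangles have been used for the disjointness matrix by Nederlof and W\k{e}grzycki~\cite{NW21} and by Alman and Li~\cite[Appendix~C]{AL25}, and for general matrices by Ye~\cite{Ye26}. Theorem~\ref{thm:overlap} should be regarded as a variant of their results. The other theorems depend on a further idea: a part of the computation is moved to blocks in which it needs \emph{more} multiplications.

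We do not improve the bound on $\omega$, and we do not claim a practical algorithm. The Kronecker powers we need are very large.

\section{Background}\label{sec:background}

Let $K$ be a field and let $\mathcal A,\mathcal B$ be the spaces of linear forms in the two inputs of a bilinear map. The \emph{output space} $U(T)\subseteq\mathcal A\otimes\mathcal B$ of a tensor $T\in\mathcal A\otimes\mathcal B\otimes C$ is the span of the bilinear forms that $T$ computes. For Kronecker powers we have $U(T^{\otimes N})=U(T)^{\otimes N}$. We write $\Tens{n,m,p}$ for the tensor of $n\times m$ by $m\times p$ matrix multiplication, so that $\Tens{n,m,p}^{\otimes N}\cong\Tens{n^N,m^N,p^N}$.

\begin{definition}
A \emph{block} of format $\Tens{n,m,p}$ is a pair of matrices $X\in\mathcal A^{n\times m}$ and $Y\in\mathcal B^{m\times p}$, whose entries we call its left and right entries. Its \emph{rows} are those of $X$ and its \emph{columns} are those of $Y$. Its \emph{cell} in row $i$ and column $k$ holds the bilinear form $\sum_jX_{ij}\otimes Y_{jk}$. A \emph{structured decomposition} of $T$ is a list of blocks whose cells span a space containing $U(T)$.
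\end{definition}

Thus $T$ has a structured decomposition with formats $\Tens{n_i,m_i,p_i}$ exactly if there is a restriction $T\le\bigoplus_i\Tens{n_i,m_i,p_i}$. A decomposition into products is one in which all formats are $\Tens{1,1,1}$. The Kronecker product of two blocks is $(X\otimes X',Y\otimes Y')$, and its cells are the Kronecker products of their cells. A \emph{subblock} is obtained by deleting rows and columns.

For a triple $\pi=(\alpha,\beta,\gamma)$, the \emph{cost} of a structured decomposition $D$ is
\[
c_\pi(D)=\sum_i n_i^\alpha m_i^\beta p_i^\gamma .
\]
We call a structured decomposition of $\Tens{n,m,p}$ \emph{proper} if $n_i<n$, $m_i<m$ and $p_i<p$ for all~$i$. In this case the quotient
\begin{equation}\label{eq:quotient}
\frac{c_{(\tau,1,1)}(D)\;c_{(1,\tau,1)}(D)\;c_{(1,1,\tau)}(D)}{(nmp)^{2+\tau}}
\end{equation}
decreases strictly to $0$ as $\tau$ grows. It is at least $1$ at $\tau=0$, because the left entries, the right entries and the cells span spaces of dimension at least $nm$, $mp$ and $np$. So it equals $1$ for a unique $\tau\ge0$, and we put $\osym(D)=2+\tau$. This is Romani's exponent. For a decomposition into $r$ products it is $3\log_{nmp}r$.

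\begin{theorem}[{\cite[Section 4]{KMW}}]\label{thm:KMW}
Let $D$ be a proper structured decomposition of a matrix multiplication tensor with $\osym(D)<3$. Recursion with the Kronecker product of the three cyclic permutations of $D$ multiplies $M\times M$ matrices in $O(M^{\osym(D)})$ operations.
\end{theorem}

The next definition makes our question precise.

\begin{definition}
Let $D$ be a structured decomposition of $T$. A \emph{regrouping} of $D^{\otimes N}$ is a structured decomposition of $T^{\otimes N}$ in which every nonzero left entry is a Kronecker product of $N$ left entries of $D$, and every nonzero right entry is a Kronecker product of $N$ right entries of $D$.
\end{definition}

In Section~\ref{sec:spectral} we also use \emph{spectral points}. These are the maps $\phi$ from tensors to nonnegative reals that are additive under direct sums, multiplicative under Kronecker products, monotone under restriction, and equal to $1$ on $\Tens{1,1,1}$. Strassen~\cite{Str88} showed that they are monotone under degeneration, and that $\phi(\Tens{n,m,p})=n^\alpha m^\beta p^\gamma$ for certain \emph{exponents} $\alpha,\beta,\gamma\in[0,1]$; see also \cite[Section~4]{AL26}.

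\section{Multiply more, pay less}\label{sec:idea}

We explain the idea on Strassen's decomposition. Its products are $m_s=a_sb_s$, where
\[
\begin{array}{c|ccccccc}
s&1&2&3&4&5&6&7\\\hline
a_s&A_{11}{+}A_{22}&A_{21}{+}A_{22}&A_{11}&A_{22}&A_{11}{+}A_{12}&A_{21}{-}A_{11}&A_{12}{-}A_{22}\\
b_s&B_{11}{+}B_{22}&B_{11}&B_{12}{-}B_{22}&B_{21}{-}B_{11}&B_{22}&B_{11}{+}B_{12}&B_{21}{+}B_{22}
\end{array}
\]
and the entries of $C=AB$ are
\begin{align*}
C_{11}&=m_1+m_4-m_5+m_7,& C_{12}&=m_3+m_5,\\
C_{21}&=m_2+m_4,& C_{22}&=m_1-m_2+m_3+m_6 .
\end{align*}
So the output space lies in $U_0+U_1$, where
\[
U_0=\spn(m_1+m_7,\ m_1+m_6),\qquad U_1=\spn(m_2,m_3,m_4,m_5).
\]
Strassen spends three products on $U_0$. There is a second way to obtain it. We have
\[
C_{11}=a_5b_7-a_5b_5-a_3b_4,\qquad C_{22}=a_2b_6-a_2b_2-a_4b_3 ,
\]
so $U_0$ lies in the span of the eight cells of the four blocks
\begin{equation}\label{eq:four}
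a_2\cdot(b_2,b_6),\qquad a_3\cdot(b_3,b_4),\qquad a_4\cdot(b_4,b_3),\qquad a_5\cdot(b_5,b_7)
\end{equation}
of format $\Tens{1,1,2}$. Their first columns span $U_1$. This way takes four further multiplications instead of three, but each of them is attached to a product that we compute anyway.

For a rough comparison, charge $k^t$ for a block $\Tens{1,1,k}$, with $t=\log_87$. Then the second way is worse, since $4\cdot2^t>7$. In the $N$-th Kronecker power, however, consider $U_1^{\otimes N}$ together with the $N$ spaces obtained from it by replacing one factor with $U_0$. Strassen's algorithm spends $4^N(1+3N/4)$ products on them. With \eqref{eq:four} they fit into $4^N$ blocks $\Tens{1,1,N+1}$, because all $N$ replacements use the same left entries. For $N=100$ we have $101^t<75.1$, while $1+3N/4=76$. So the second way has become the cheaper one.

This saving concerns only a tiny part of the power. To extend it to the whole power, we send a fixed fraction of the occurrences of $U_0$ to the blocks \eqref{eq:four}, and we choose these occurrences so that as few blocks as possible are used. In general, the data we need are as follows.

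\begin{definition}
A \emph{fractional decomposition} of $T$ consists of
\begin{itemize}
\item finitely many \emph{pieces} $U_j\subseteq\mathcal A\otimes\mathcal B$, $j\in J$, which are subspaces with $U(T)\subseteq\sum_jU_j$;
\item a finite set $W$ of \emph{bundles}, each of which is a list of blocks;
\item \emph{shares} $y_{jw}\ge0$ with $\sum_{w\in W}y_{jw}=1$ for every $j$;
\item whenever $y_{jw}>0$, a nonempty set $\Gamma_{jw}$ of cells of $w$ whose span contains $U_j$.
\end{itemize}
The sets $\Gamma_{jw}$ need not be disjoint.
\end{definition}

Algorithm~\ref{alg:regroup} converts these data into an ordinary structured decomposition of $T^{\otimes N}$. The \emph{type} of a string records how often each letter occurs in it. The rows of a Kronecker product of blocks are strings of rows, so they have types, and so do the columns. Rows or columns of different blocks count as different letters.

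\begin{algorithm}[ht]
\caption{From a fractional decomposition to a structured one}\label{alg:regroup}
\begin{algorithmic}[1]
\Require A fractional decomposition of $T$ and an integer $N\ge2$.
\Ensure A structured decomposition $D_N$ of $T^{\otimes N}$.
\For{each type $(N_j)_{j\in J}$ of strings in $J^N$}
\State choose integers $N_{jw}\ge0$ with $\sum_wN_{jw}=N_j$ and $|N_{jw}-N_jy_{jw}|<1$
\State say that $\mathbf w\in W^N$ \emph{serves} $\mathbf j\in J^N$ if each $(j,w)$ occurs $N_{jw}$ times among the $(j_\nu,w_\nu)$
\State choose a smallest set $\mathcal C\subseteq W^N$ that serves every string of type $(N_j)$
\For{$\mathbf w\in\mathcal C$}
\State form the bundle $w_1\otimes\dots\otimes w_N$ of all Kronecker products of blocks
\State mark the cells in $\Gamma_{j_1w_1}\times\dots\times\Gamma_{j_Nw_N}$ for every $\mathbf j$ served by $\mathbf w$
\State cut each block into subblocks, one for each row type and column type
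\State add to $D_N$ the subblocks that contain a marked cell
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The output is correct. Indeed, $U(T)^{\otimes N}$ lies in the sum of the spaces $U_{j_1}\otimes\dots\otimes U_{j_N}$, and each of these lies in the span of the cells marked for $\mathbf j$. Note that $N_{jw}=0$ when $y_{jw}=0$, so all the sets in line~7 are defined.

\begin{remark}\label{rem:columns}
Suppose that a set of columns meets $\Gamma_{jw}$ for only one pair $(j,w)$. Then every column of $D_N$ has fewer than $y_{jw}N+1$ letters from this set, because it has the same type as the column of a marked cell.
\end{remark}

\section{Complexity Analysis}

We bound the cost of $D_N$ by replacing the numbers of rows and columns with norms. For a nonnegative vector $f$ and $0<\alpha\le1$, write $\|f\|_{1/\alpha}=(\sum_if_i^{1/\alpha})^\alpha$.

\begin{definition}
A \emph{weighting} of a fractional decomposition gives each block a positive vector $f$ indexed by its rows and a positive vector $g$ indexed by its columns. The cell $(i,k)$ gets the weight $f_ig_k$, and $h_{jw}$ denotes the least weight of a cell in $\Gamma_{jw}$. The weighting is \emph{admissible} if
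\begin{equation}\label{eq:admissible}
\prod_{w:\,y_{jw}>0}\Bigl(\frac{h_{jw}}{y_{jw}}\Bigr)^{y_{jw}}\ge1\qquad\text{for every }j\in J .
\end{equation}
For $\pi=(\alpha,\beta,\gamma)\in(0,1]^3$, the \emph{weighted cost} of a block with inner dimension $m$ is $\|f\|_{1/\alpha}\,m^\beta\,\|g\|_{1/\gamma}$. The weighted cost of a bundle, or of the whole fractional decomposition, is the sum over its blocks.
\end{definition}

If all weights are $1$, the weighted cost is the ordinary cost. Condition~\eqref{eq:admissible} holds in particular when $h_{jw}\ge y_{jw}$ throughout.

\begin{theorem}\label{thm:main}
Fix a fractional decomposition, a triple $\pi\in(0,1]^3$, and an admissible weighting of weighted cost $c$. Then the output of Algorithm~\ref{alg:regroup} satisfies
\[
c_\pi(D_N)\le N^{O(1)}c^N .
\]
\end{theorem}

The decomposition $D_N$ depends neither on $\pi$ nor on the weighting. We may therefore use a different weighting for each of the three costs in~\eqref{eq:quotient}.

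\begin{lemma}\label{lem:cover}
Fix one pass of the outer loop. Let $\mathcal W$ be the set of strings in $W^N$ in which each $w$ occurs $\sum_jN_{jw}$ times, and let $\Delta=\prod_j\bigl(N_j!/\prod_wN_{jw}!\bigr)$. Then $\mathcal C\subseteq\mathcal W$ and
\[
|\mathcal C|\le(2+N\ln|J|)\,|\mathcal W|/\Delta .
\]
\end{lemma}

\begin{proof}
Each string of type $(N_j)$ is served by exactly $\Delta$ strings, and all of them lie in $\mathcal W$. Hence $\mathcal C\subseteq\mathcal W$ and $\Delta\le|\mathcal W|$. Draw $\lceil(1+N\ln|J|)|\mathcal W|/\Delta\rceil$ elements of $\mathcal W$ independently and uniformly. A given string of type $(N_j)$ is served by none of them with probability at most $e^{-1}|J|^{-N}$. There are at most $|J|^N$ such strings, so some outcome serves all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The outer loop has $N^{O(1)}$ passes, so it suffices to consider one. Give the rows and columns of a Kronecker product of blocks the product weights. These depend only on the type. Every marked cell has weight at least
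\[
H=\prod_{j,w:\,y_{jw}>0}h_{jw}^{N_{jw}} .
\]

Consider a product block with weight vectors $f,g$ and inner dimension $m'$, and one of its subblocks that is added to $D_N$. Say the subblock has $n'$ rows, each of weight $F$, and $p'$ columns, each of weight $G$. Then $n'^\alpha F\le\|f\|_{1/\alpha}$ and $p'^\gamma G\le\|g\|_{1/\gamma}$. It contains a marked cell, so $FG\ge H$. Therefore
\[
n'^\alpha m'^\beta p'^\gamma\le\|f\|_{1/\alpha}\,m'^\beta\,\|g\|_{1/\gamma}\big/H .
\]
Each block is cut into $N^{O(1)}$ subblocks. So a string $\mathbf w\in\mathcal C$ contributes at most $N^{O(1)}c_{\mathbf w}/H$, where $c_{\mathbf w}$ is the weighted cost of $w_1\otimes\dots\otimes w_N$.

Norms are multiplicative under Kronecker products, so $c_{\mathbf w}$ is the product of the weighted costs of $w_1,\dots,w_N$. It is thus the same for all $\mathbf w\in\mathcal W$, and its sum over $W^N$ is $c^N$. It follows that $|\mathcal W|\,c_{\mathbf w}\le c^N$. By Lemma~\ref{lem:cover}, the pass contributes at most
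\[
N^{O(1)}c^N/(\Delta H).
\]

Finally, since $|N_{jw}-N_jy_{jw}|<1$, Stirling's formula gives $\Delta\ge N^{-O(1)}\prod y_{jw}^{-N_jy_{jw}}$, and $H$ differs from $\prod h_{jw}^{N_jy_{jw}}$ by a bounded factor. Using~\eqref{eq:admissible}, we get
\[
\Delta H\ge N^{-O(1)}\prod_j\biggl(\prod_{w:\,y_{jw}>0}\Bigl(\frac{h_{jw}}{y_{jw}}\Bigr)^{y_{jw}}\biggr)^{N_j}\ge N^{-O(1)}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:exponent}
Let $0<\tau<1$. Suppose that a fractional decomposition of $\Tens{n,m,p}$ has admissible weightings for $(\tau,1,1)$, $(1,\tau,1)$ and $(1,1,\tau)$ whose three weighted costs have a product less than $(nmp)^{2+\tau}$. Then $\osym(D_N)<2+\tau$ for every sufficiently large $N$ for which $D_N$ is proper.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the quotient \eqref{eq:quotient} for $D_N$ and $\Tens{n^N,m^N,p^N}$ tends to $0$ as $N$ grows.
\end{proof}

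We can now answer our question. The reason for the answer is that an additional column of small weight $u$ raises the weighted cost only by $O(u^{1/\gamma})$, which is negligible compared with $u$ when $\gamma<1$.

\begin{theorem}\label{thm:all}
Let $D$ be a proper structured decomposition of $\Tens{n,m,p}$ with more than $nm$ blocks and $\osym(D)<3$. Then for all sufficiently large $N$ there is a proper regrouping $D_N$ of $D^{\otimes N}$ with
\[
\osym(D_N)<\osym(D).
\]
The hypotheses hold for every decomposition of $\Tens{n,m,p}$ into fewer than $nmp$ products.
\end{theorem}

\begin{proof}
Let the blocks be $(X_i,Y_i)$, of format $\Tens{n_i,m_i,p_i}$, for $i=0,\dots,q$. If every block had a left entry outside the span of the left entries of the other blocks, we would have more than $nm$ linearly independent forms in $\mathcal A$. So we may assume that all entries of $X_0$ lie in the span of the entries of $X_1,\dots,X_q$. Since $\sum_in_im_i>nm$, the quotient~\eqref{eq:quotient} exceeds $1$ at $0$. Hence $\tau=\osym(D)-2$ lies strictly between $0$ and $1$. Let $c_1,c_2,c_3$ be the three costs in~\eqref{eq:quotient}, so that $c_1c_2c_3=(nmp)^{2+\tau}$.

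We define a fractional decomposition with two pieces. The piece $U_0$ is spanned by the cells of block $0$, and $U_1$ by the cells of all other blocks. The bundle $w_0$ consists of block $0$. The bundle $w_1$ consists of the blocks $1,\dots,q$, where we append to $Y_i$ the $k_i=m_im_0p_0$ columns that have an entry of $Y_0$ in one position and zeros elsewhere. The new cells are all the products of an entry of some $X_i$, $i\ge1$, with an entry of $Y_0$. So their span contains $U_0$. We send $U_1$ entirely to the old cells of $w_1$. We send $U_0$ to the new cells of $w_1$ with share $y\in(0,1)$, and to $w_0$ with share $1-y$. The resulting $D_N$ is a regrouping of $D^{\otimes N}$.

Let $\lambda>0$. Give weight $1$ to all rows and to the old columns of $w_1$. Give weight $u$ to the new columns and weight $v$ to the columns of $w_0$, where
\begin{equation}\label{eq:uv}
u=\lambda y,\qquad v=(1-y)\,\lambda^{-y/(1-y)} .
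\end{equation}
Then \eqref{eq:admissible} holds with equality, and the weighted cost is
\[
\sum_{i=1}^qn_i^\alpha m_i^\beta\bigl(p_i+k_iu^{1/\gamma}\bigr)^\gamma+v\,n_0^\alpha m_0^\beta p_0^\gamma .
\]
For the triples $(\tau,1,1)$ and $(1,\tau,1)$ we take $\lambda=1$. The weighted costs are at most $c_1(1+Ly)$ and $c_2(1+Ly)$, with a constant $L$ that depends only on $D$. For $(1,1,\tau)$ and fixed $\lambda$, the weighted cost is
\[
c_3-(1+\ln\lambda)\,n_0m_0p_0^\tau\,y+o(y)\qquad(y\to0),
\]
because $1/\tau>1$. Here we choose $\lambda$ so large that $(1+\ln\lambda)\,n_0m_0p_0^\tau>2Lc_3$. Then for all sufficiently small $y$, the product of the three weighted costs is less than $c_1c_2c_3$.

Next we check that $D_N$ is proper. Its blocks have at most $(n-1)^N$ rows and inner dimension at most $(m-1)^N$. By Remark~\ref{rem:columns}, they have at most
\[
(p-1)^N\sum_{\ell\le yN+1}\binom N\ell\bigl(\max_ik_i\bigr)^\ell
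\]
columns. This is less than $p^N$ if $y$ is small and $N$ is large. Corollary~\ref{cor:exponent} now gives the first claim.

For the second, let $D$ consist of $r<nmp$ products. Since $r\ge\max(nm,mp,np)$, we have $n,m,p\ge2$. So $D$ is proper and $\osym(D)<3$. If $r=nm$, the left entries form a basis of $\mathcal A$, and all but one of them vanish on some matrix $A\ne0$. Then $B\mapsto AB$ has rank at most $1$, whereas its rank is at least $p\ge2$. Hence $r>nm$.
\end{proof}

\section{Specific Decompositions}

The proof of Theorem~\ref{thm:all} is wasteful, and for a particular decomposition we can choose better bundles. We first complete the example of Section~\ref{sec:idea}.

\begin{theorem}\label{thm:strassen}
Over every field, every sufficiently large Kronecker power of Strassen's decomposition has a proper regrouping into blocks of formats $\Tens{1,1,k}$ with $\osym<2.8068$.
\end{theorem}

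\begin{proof}
Take the pieces $U_0,U_1$ of Section~\ref{sec:idea}. Let $w_0$ consist of the three products $m_1,m_6,m_7$, and let $w_1$ consist of the four blocks~\eqref{eq:four}. Send $U_1$ entirely to the first columns of $w_1$. Send $U_0$ to all eight cells of $w_1$ with share $y=1/64$, and to $w_0$ with share $63/64$.

Give all rows the weight $1$. Give the columns of each block of $w_1$ the weights $(1,u)$, and those of $w_0$ the weight $v$, with $u,v$ as in~\eqref{eq:uv}. This is admissible for $\lambda\le64$, and the weighted cost is
\[
4\Bigl(1+(\lambda/64)^{1/\gamma}\Bigr)^\gamma+3\cdot\frac{63}{64}\,\lambda^{-1/63}.
\]
For $\gamma=1$ and $\lambda=3/4$ it is less than $7.0136$. For $\gamma=0.8068$ and $\lambda=7/4$ it is less than $6.9643$. We have
\[
7.0136^2\cdot6.9643<342.58<342.60<8^{2.8068}.
\]
By Remark~\ref{rem:columns}, the blocks of $D_N$ have formats $\Tens{1,1,k}$ with $k\le\sum_{\ell\le N/64+1}\binom N\ell$, so $D_N$ is proper for large $N$. It is a regrouping, since both bundles use only the forms $a_s$ and $b_s$. The claim follows from Corollary~\ref{cor:exponent}.
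\end{proof}

We turn to overlapping groups. The example in~\cite{KMW} consists of three products $ab$, $ab'$ and $a''b'$. We can merge the first two or the last two, but a disjoint selection cannot do both. For $\tau=0.81$, either choice lowers one of the three costs in~\eqref{eq:quotient} by $2-2^\tau<0.25$. In a fractional decomposition we use both blocks, and give the middle product share and weight $1/2$ in each. The weighted cost is
\[
\bigl(1+2^{-1/\alpha}\bigr)^\alpha+\bigl(1+2^{-1/\gamma}\bigr)^\gamma .
\]
This lowers two of the three costs, by more than $0.33$ in total.

For a fixed triple $\pi$ we can say exactly how much such overlaps are worth. Let $P$ and $Q$ be the sets of left and right factors of a list of products, taken up to scalars, and let $E\subseteq P\times Q$ be the nonempty set of pairs that are multiplied. The products of the $N$-th power form a set $E^N\subseteq P^N\times Q^N$. A rectangle $P'\times Q'$ is a block of format $\Tens{|P'|,1,|Q'|}$. It may contain pairs that we do not need, since their cells can be ignored. Let $\cov(E^N)$ be the least value of $\sum_i|P_i|^\alpha|Q_i|^\gamma$ over all families of rectangles $P_i\times Q_i$ whose union contains $E^N$.

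\begin{theorem}\label{thm:overlap}
Let $\alpha,\gamma\in(0,1]$. Let $\kappa$ be the maximum of $\sum_{(a,b)\in E}x_{ab}$ over all nonnegative $x$ such that
\begin{equation}\label{eq:dual}
\sum_{(a,b)\in E}x_{ab}f_ag_b\le\|f\|_{1/\alpha}\|g\|_{1/\gamma}\qquad\text{for all nonnegative }f,g .
\end{equation}
Then $\kappa^N\le\cov(E^N)\le N^{O(1)}\kappa^N$ for $N\ge2$.
\end{theorem}

\begin{proof}
Let $x$ attain the maximum. We claim that $x^{\otimes N}$ satisfies \eqref{eq:dual} on $E^N$. Given $f$ on $P^N$ and $g$ on $Q^N$, apply the induction hypothesis to the last $N-1$ coordinates and then \eqref{eq:dual} to the first. This bounds the left side by
\[
\sum_{(a,b)\in E}x_{ab}\,\|f(a,\cdot)\|_{1/\alpha}\,\|g(b,\cdot)\|_{1/\gamma}\le\|f\|_{1/\alpha}\|g\|_{1/\gamma},
\]
as claimed. Taking indicator vectors, we see that a rectangle $P_i\times Q_i$ carries $x^{\otimes N}$-mass at most $|P_i|^\alpha|Q_i|^\gamma$. The total mass is $\kappa^N$, which gives the lower bound.

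For the upper bound, let $S$ be the convex hull of the vectors $(f_ag_b)_{(a,b)\in E}$ with $f,g\ge0$ and $\|f\|_{1/\alpha}=\|g\|_{1/\gamma}=1$. It is compact. If $z$ ranges over the probability vectors on $E$, the minimax theorem gives
\[
\max_{s\in S}\min_{e\in E}s_e=\min_z\max_{s\in S}\sum_ez_es_e=1/\kappa .
\]
So there are finitely many pairs $(f^w,g^w)$ of nonnegative vectors with $\sum_w\|f^w\|_{1/\alpha}\|g^w\|_{1/\gamma}=\kappa$ and $\sum_wf^w_ag^w_b\ge1$ for all $(a,b)\in E$.

Regard the elements of $P$ and $Q$ as independent variables, and take one piece for each product $ab$ in $E$. Let the bundle $w$ be the rectangle formed by the supports of $f^w$ and $g^w$, with these vectors as weights. Give the piece $ab$ shares proportional to $f^w_ag^w_b$. No share exceeds the weight of its cell, so the weighting is admissible. By Theorem~\ref{thm:main}, the blocks of $D_N$ form a cover of $E^N$ of cost at most $N^{O(1)}\kappa^N$.
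\end{proof}

By cyclic symmetry, the theorem applies to overlaps in any two of the three factors. We do not know the optimum when overlaps involve all three at once. Our covers compute some products several times, and an unwanted copy can no longer be ignored once it has been added into a shared output.

\section{A One-Sided Speedup Theorem}\label{sec:spectral}

Theorem~\ref{thm:main} does not require $T$ to be a matrix multiplication tensor, and the cost $c_\pi$ is what a spectral point with exponents $\pi$ assigns to a direct sum of blocks. Recall that the first flattening rank of $T$ is the least dimension of a subspace $\mathcal A'\subseteq\mathcal A$ with $T\in\mathcal A'\otimes\mathcal B\otimes C$.

\begin{theorem}\label{thm:spectral}
Let $2\le d<r$ be integers, and let $T$ be a tensor over any field with border rank at most $r$ and first flattening rank at most $d$. Let $0<\gamma<1$, and let $\phi$ be a spectral point with $\phi(\Tens{1,1,2})\le2^\gamma$. Then
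\[
\phi(T)\le r-d+\bigl(d^{1/(1-\gamma)}-1\bigr)^{1-\gamma}<r .
\]
\end{theorem}

\begin{proof}
There is a tensor $T_\varepsilon=\sum_{s=1}^ra_s\otimes b_s\otimes c_s$ over $K(\varepsilon)$ with $T_\varepsilon=T+O(\varepsilon)$. Applying a $K$-linear projection onto $\mathcal A'$ to the first factor preserves this equation. So we may assume that the $a_s$ span a space of dimension at most $d$ over $K(\varepsilon)$ and, after renumbering, that $a_r\in\spn(a_1,\dots,a_d)$.

We define a fractional decomposition of $T_\varepsilon$ over $K(\varepsilon)$. The piece $U_0$ is spanned by $a_rb_r$, and $U_1$ by the other $r-1$ products. The bundle $w_0$ is the product $a_rb_r$. The bundle $w_1$ consists of the blocks $a_s\cdot(b_s,b_r)$ for $s\le d$ and the products $a_sb_s$ for $d<s<r$. We send $U_1$ entirely to the cells $a_sb_s$ of $w_1$. We send $U_0$ to the $d$ cells $a_sb_r$ with share $y$, and to $w_0$ with share $1-y$. Give the second columns the weight $y$, the column of $w_0$ the weight $1-y$, and everything else the weight $1$. This is admissible, and the weighted cost for $(1,1,\gamma)$ is
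\[
c=d\bigl(1+y^{1/\gamma}\bigr)^\gamma+r-d-y .
\]
Put $R=d^{1/(1-\gamma)}$. Since $R>2$, we may choose $y=(R-1)^{-\gamma}$. As $dR^\gamma=R$, we get
\[
c=r-d+\frac{dR^\gamma-1}{(R-1)^\gamma}=r-d+(R-1)^{1-\gamma}.
\]

By Theorem~\ref{thm:main}, there is a restriction $T_\varepsilon^{\otimes N}\le\bigoplus_i\Tens{1,1,k_i}$ over $K(\varepsilon)$ with $\sum_ik_i^\gamma\le N^{O(1)}c^N$. Since $T_\varepsilon^{\otimes N}=T^{\otimes N}+O(\varepsilon)$, this direct sum degenerates to $T^{\otimes N}$ over $K$. Hence $\phi(T)^N\le N^{O(1)}c^N$. Taking $N$-th roots and letting $N\to\infty$ proves the theorem.
\end{proof}

For example, let
\[
T=a_1\otimes b_1\otimes c_1+a_2\otimes b_2\otimes c_2+(a_1+a_2)\otimes b_3\otimes c_3
\]
with independent variables. Its flattening ranks are $2,3,3$, so its asymptotic rank is $3$ and cannot be lowered. Nevertheless $\phi(T)\le1+15^{1/4}<2.968$ for every spectral point with $\phi(\Tens{1,1,2})\le2^{3/4}$.

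Alman, Li and Pratt~\cite[Theorem~1.6]{ALP26} proved that a spectral point with one exponent equal to $1$ is one of Strassen's support functionals on the edge of their parameter triangle. The following corollary applies to all the remaining spectral points, known or unknown.

\begin{corollary}
Let $\phi$ be a spectral point whose three exponents are less than $1$, and let $T\ne0$. If $\phi(T)$ equals the border rank of $T$, then so do all three flattening ranks. Moreover, $\phi(T)$ equals the rank of $T$ if and only if $T$ is a unit tensor, that is, a direct sum of copies of $\Tens{1,1,1}$.
\end{corollary}

\begin{proof}
Let $r$ be the border rank, and suppose that the first flattening rank $d$ is less than $r$. If $d\ge2$, then $\phi(T)<r$ by Theorem~\ref{thm:spectral}. If $d=1$, then $T$ is a copy of $\Tens{1,1,r}$, and again $\phi(T)<r$. Permuting the three factors cyclically maps spectral points to spectral points and permutes their exponents, so the same holds for the other two flattenings.

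If $\phi(T)$ equals the rank, then it also equals the border rank, which lies between the two. By the first part, the vectors in each factor of a shortest decomposition are linearly independent, so $T$ is a unit tensor. The converse follows from additivity.
\end{proof}

\end{document}
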